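# The Price in Arc Reversals of Deriving a Minimal *I*-map of a Belief Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We pose and answer a question about reordering belief networks: *How many more arc reversals does it take to reach the minimal I-map relative to a target ordering than to reach just any DAG consistent with that ordering?* For the standard reversal operation, which never deletes an arc, the worst-case price is quadratic. If $L$ reversals reach some consistent DAG, then the method of Matzkevich and Abramson, as corrected by Peña, reaches the minimal *I*-map with at most $L(L+1)/2$. Conversely, there are $n$-node networks in which $O(n)$ reversals come within a single arc of the minimal *I*-map, while reaching it takes $\Omega(n^2)$. We also prove that the least number of reversals leading to the minimal *I*-map is *NP*-hard to approximate within $n^{1-\varepsilon}$, for every fixed $\varepsilon>0$. The corrected method is always within a factor of $n/2$, so its exponent cannot be improved in polynomial time unless $P=NP$.

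## 1 INTRODUCTION AND MOTIVATION

One way to fuse several belief networks (BN's) is to bring them to a common ordering by arc reversals and then take their union. Reversals may create arcs, and different sequences of them may end in different DAG's. Matzkevich and Abramson [9] proposed methods for ending in the best of these, the minimal *I*-map relative to the target ordering. Peña [11] showed that their methods can fail, corrected the choice of initial ordering, and proved the corrected methods sound.

Two economies are intertwined in [9]. The aim is to create no unnecessary arc, and the means is to perform no unnecessary reversal. This suggests two questions:

- Do the two economies agree? If we insist on the minimal *I*-map, by how much can the number of reversals grow?
- How close can an efficient method come to the shortest sequence that ends in the minimal *I*-map?

The closest earlier results are Chickering's. Equivalent DAG's can be transformed into each other by reversing each differing arc once, which is optimal [2]. A DAG can be transformed into any of its *I*-maps by at most $r+2a$ arc additions and covered reversals, where $r$ counts the oppositely directed arcs and $a$ the missing ones [3]. The latter bound does not compare the sequence with a shortest one. The hardness results of [10] concern the fusion of several networks, where the ordering is still to be chosen; here there is one network and the ordering is given. Heuristics for sequencing reversals have been studied for inference [8]. The analogous task of ordering Givens rotations so as to avoid needless fill is treated in [6].

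We show that the two economies conflict, and that the worst conflict is quadratic (Theorems 1 and 2). We then show that the corrected method has, up to a factor $n^{\varepsilon}$, the best approximation ratio attainable in polynomial time unless $P=NP$ (Theorem 3 and Corollary 1). Hardness persists if many unnecessary arcs are tolerated, and it carries over to Chickering's transformation. Throughout, we count reversals and not the arithmetic needed to update probability tables.

## 2 ILLUSTRATIONS

First, reversing an arc that already points the right way can save a great deal. Consider the chain $x_1\to\cdots\to x_k$, where $x_k$ has children $y_1,\dots,y_k$, and the target ordering $y_1,\dots,y_k,x_1,\dots,x_k$. The corrected method reverses every $y_j$ with every $x_i$, for a total of $k^2$ reversals. We may instead turn the chain around so that $x_k$ is its root, reverse the arcs $x_k\to y_1,\dots,x_k\to y_k$, and turn the chain back. This takes $3k-2$ reversals and ends in the same DAG.

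Second, here is an informal picture of why a shortcut may cost an arc. Let $N$ roots each have the two children $a$ and $b$. Let a directed chain of further nodes be children of $a$ and $b$ alternately, and let the target ordering put this chain before the roots. If both $a$ and $b$ move ahead of the roots, the whole chain can overtake the roots without any reversal. But $a$ and $b$ then have common children among the roots, and an independency may be lost. If only one of them may be ahead at a time, they seem forced to trade places once per chain node, at about $2N$ reversals per trade. Claim 4 makes a version of this picture rigorous.

## 3 PRELIMINARIES

Let $D$ be a DAG on $n$ nodes and $\alpha$ an ordering of its nodes. A DAG is *consistent* with an ordering if all its arcs point forward in it. The *family* $fa(v)$ consists of $v$ and its parents. A set of nodes is *ancestral* if it contains the parents of its members.

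We use d-separation in the following equivalent form [11, 14]. A *route* is a walk in the underlying undirected graph; nodes may repeat. An interior occurrence of a node is a *collider* if both neighboring arcs of the route point into it. A route is *active* given $Z$ if its colliders lie in $Z$ and all its other node occurrences lie outside $Z$. Two nodes outside $Z$ are *d-connected* given $Z$ if an active route joins them, and *d-separated* otherwise. A DAG is an *I-map* of $D$ if all its d-separations hold in $D$.

The *minimal I-map* $D_\alpha$ has the arc $u\to w$ exactly when $u$ precedes $w$ in $\alpha$ and the two are d-connected in $D$ given the other predecessors of $w$. Every *I*-map of $D$ consistent with $\alpha$ contains $D_\alpha$ [12].

**Definition 1** [13]: *An arc $x\to y$ is reversible if there is no other directed path from $x$ to $y$. Its reversal, with $U=fa(x)\cup fa(y)$, gives $x$ the family $U$ and $y$ the family $U\setminus\{x\}$. No other family changes.*

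An arc $x\to y$ is *covered* if the parents of $y$ are exactly $fa(x)$. A reversal amounts to some arc additions followed by the reversal of a covered arc. We use three standard facts.

- **(F1)** Adjacent nodes stay adjacent, and an arc changes direction only by being reversed.
- **(F2)** The result is a DAG and an *I*-map of the previous one [2]. Thus d-connections are never lost.
- **(F3)** If $A$ is ancestral, a reversal in the subgraph induced by $A$ is also a reversal in the whole DAG, and $A$ stays ancestral.

**Definition 2** : *A schedule for $(D,\alpha)$ is a sequence of reversals leading from $D$ to a DAG consistent with $\alpha$. The arcs of this DAG that are not in $D_\alpha$ are superfluous. A schedule is exact if it ends in $D_\alpha$. We write $\rho$ for the least length of a schedule and $\rho^*$ for the least length of an exact one.*

As in [9], we describe schedules through lists of nodes consistent with the current DAG. To *interchange* consecutive nodes $x,y$ is to swap them and, if $x\to y$ is present, to reverse it. The arc is reversible, and the list stays consistent. To *percolate* a node is to move it in one direction by interchanges. A percolation costs fewer than $n$ reversals. Passing from one consistent list to another costs nothing.

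**Claim 1** : *Let $G_0,\dots,G_L$ be DAG's, each obtained from the last by a reversal or an arc addition, and let $H_0$ be any subgraph of $G_0$. If step $i$ reverses an arc of $H_{i-1}$, obtain $H_i$ by reversing that arc in $H_{i-1}$; otherwise put $H_i=H_{i-1}$. Then these reversals are legal, and $H_i\subseteq G_i$ for all $i$.*

**Proof:** Use induction on $i$. An arc reversible in $G_{i-1}$ is reversible in every subgraph containing it, and the set $U$ formed in the subgraph is contained in the one formed in $G_{i-1}$. All other arcs of $H_{i-1}$ survive in $G_i$ by (F1). ∎

In particular, a schedule *restricts* to a schedule for any subgraph, whose reversals are a subsequence of the original ones.

## 4 DERIVING SHORT SCHEDULES

The corrected Method A may be stated as follows.

### METHOD A

1. For $i=n,\dots,1$, let $v_i$ be the sink of $D-\{v_{i+1},\dots,v_n\}$ that comes last in $\alpha$.
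2. Start with the list $v_1,\dots,v_n$. In stage $i=2,\dots,n$, percolate $v_i$ leftward until $v_1,\dots,v_i$ are in the order $\alpha$.

Peña [11] proved that this method ends in $D_\alpha$. (His first step has an additional loop of interchanges, which is never entered: $v_{i-1}$ either is a parent of $v_i$ or precedes it in $\alpha$.)

Fix any schedule $\Sigma$ for $(D,\alpha)$, exact or not. Join two nodes if $\Sigma$ ever reverses an arc between them, and call the connected components *classes*.

**Claim 2** : *If $x_1\to\cdots\to x_k$ is a path in $D$ and $x_k$ precedes all its other nodes in $\alpha$, then the path lies in one class.*

**Proof:** Otherwise take the largest $i$ with $x_i$ outside the class of $x_k$, and restrict $\Sigma$ to the path $x_i\to\cdots\to x_k$. No reversal of the restricted schedule involves $x_i$. Every other node has a parent at the start. This remains true, because when $u\to v$ is reversed, $v$ inherits a parent of $u$ and becomes a parent of $u$. So $x_k$ has a parent at the end, although it comes first in $\alpha$. This is a contradiction. ∎

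**Theorem 1** : *For every schedule $\Sigma$, Method A reverses arcs only within the classes of $\Sigma$. Consequently, its length $L_A$ satisfies*
$$\rho\ \le\ \rho^*\ \le\ L_A\ \le\ \tfrac12\,\rho\,\min(\rho+1,\,n).$$

**Proof:** Consider stage $i$. Write $s=v_i$, and let $D^i$ be the subgraph of $D$ induced by the ancestral set $\{v_1,\dots,v_i\}$. Call a node *late* if it follows $s$ in $\alpha$.

(a) *An arc of $D^i$ with a late tail has both ends in one class.* Extend the arc to a directed path ending in a sink of $D^i$. No such sink is late, by the choice of $s$. Cut the path at its first node that is not late, and apply Claim 2.

(b) *An arc $u\to w$ of $(D^{i-1})_\alpha$ with a late tail has both ends in one class.* Some route in $D^{i-1}$ joins $u$ to $w$ and is active given the other predecessors of $w$. The tail of each arc on this route occurs there as an endpoint or a non-collider. It is therefore $u$, $w$, or a node following $w$, and so it is late. Apply (a) to each arc of the route.

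When stage $i$ begins, $s$ has its original parents. By Peña's theorem applied to $D^{i-1}$, the nodes $v_1,\dots,v_{i-1}$ induce $(D^{i-1})_\alpha$. A node $u$ reversed with $s$ in this stage is late. If it is an original parent of $s$, it is in the class of $s$ by (a). Otherwise $s$ inherited it from a node $w$ reversed with $s$ earlier in the stage, and $u\to w$ is an arc of $(D^{i-1})_\alpha$. By (b) and induction along the stage, $u$ is again in the class of $s$.

Now let $\Sigma$ have length $\rho$ and classes of sizes $k_1,k_2,\dots$. Then $\sum_j(k_j-1)\le\rho$, so every $k_j\le\min(\rho+1,n)$. Method A interchanges each pair at most once. Hence $L_A\le\sum_j k_j(k_j-1)/2\le\frac12\rho\min(\rho+1,n)$. ∎

Thus every node that Method A involves in a reversal is involved in one by every schedule.

Our second method need not be exact. It takes a set $K$ of nodes such that $D-K$ is consistent with $\alpha$.

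### METHOD C

1. *Advance.* Put $K_0=\emptyset$, and repeat the following until $K_0=K$. Choose $k\in K\setminus K_0$ with no proper ancestor in $K\setminus K_0$ in the current DAG. Take a consistent list that begins with $K_0$, continues with the other proper ancestors of $k$ in the order $\alpha$, and then has $k$. Percolate $k$ leftward until it directly follows $K_0$, and add it to $K_0$.
2. *Retreat.* Take a consistent list with $K$ first and the other nodes in the order $\alpha$. Going through $K$ from right to left, percolate each node rightward to its place, according to $\alpha$, among the nodes on its right.

**Claim 3** : *Method C produces a schedule of length at most $2|K|n$.*

**Proof:** The required lists exist as long as $K_0$ is ancestral and the arcs with both ends outside $K$ agree with $\alpha$. An advance preserves the first property, since it makes $K_0\cup\{k\}$ an initial segment of the list. It preserves the second because it only creates arcs within the initial segment that ended at $k$, and there the nodes outside $K$ stay in the order $\alpha$. The retreat sorts the list. There are $2|K|$ percolations in all. ∎

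## 5 PROOF OF THE LOWER BOUNDS

We begin with a gadget that can be reordered quickly only if one of two pairs of nodes is given a common child. For $N\ge1$ it consists of:

- four *agents* $a,b,c,d$;
- four sets $P_{ac},P_{ad},P_{bc},P_{bd}$ of $N$ *roots* each, where a root in $P_{gh}$ has the children $g$ and $h$;
- a *queue* $q_1,\dots,q_{2N}$, with $q_i\to q_j$ for all $i<j$, $a\to q_i$ for odd $i$, and $b\to q_i$ for even $i$;
- a second such queue for $c$ and $d$.

Nodes keep these names as the DAG changes. The agent that is initially a parent of a queue node is its *owner*. The target ordering lists the queue nodes, each queue in its own order, then the roots, then the agents.

**Claim 4** : *In any schedule for the gadget of length less than $N^2/5$, there is a moment at which $a$ and $b$, or $c$ and $d$, have a common child that is not an agent.*

**Proof:** Suppose that a schedule of length $L<N^2/5$ has no such moment.

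*Thinning the gadget.* Choose one root $p_{gh}$ from each set $P_{gh}$, uniformly and independently, and let $R$ be the set of the four chosen roots. Let $X$ count the reversals with at least one end in $R$, and $Y$ those with both ends in $R$. Then $E[X]\le2L/N$ and $E[Y]\le L/N^2$, so $E[2X/N+Y]<1$. Fix a choice with $X<N/2$ and $Y=0$.

From each queue, delete every pair $\{q_{2i-1},q_{2i}\}$ containing a node that is ever reversed with a member of $R$. More than $N$ nodes remain in each queue, and their owners still alternate. Restrict the schedule to $R$, the agents and the remaining queue nodes, keeping within each queue only the arcs between consecutive remaining nodes. By Claim 1, the restricted schedule has these properties:

1. Members of $R$ are reversed only with agents, fewer than $N/2$ times in all.
2. No queue node ever has a parent in $R$. By property 1 such an arc would survive to the end, contrary to the target ordering.
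3. Neither $a,b$ nor $c,d$ ever have a common child that is not an agent.

From now on we consider only the restricted schedule.

*The first reversal.* It cannot be between an agent and a queue node, by property 2, nor between two queue nodes, by property 3. So it is between a root and an agent. The rest of the argument uses only that owners alternate, so by symmetry let it reverse $p_{ac}\to c$. Write $r=p_{bc}$ and $p=p_{ac}$. The reversal creates the arc $r\to p$, which is permanent by property 1. If $p\to a$ is ever reversed, then $a$ becomes adjacent to $r$ and stays so.

*The queue of $a$ and $b$.* Rename its remaining nodes $q_1,\dots,q_M$, where $M>N$. The arc into $q_i$ from its owner must be reversed; let $\tau_i$ be the first step at which this happens. Just before that step, the owner has no parent in $R$, by property 2. There are two cases.

- The owner is $b$. Then $b\to r$ is present, so by property 3, $a$ is not a parent of $r$. If $p\to a$ has never been reversed, we have $b\to r\to p\to a$. Otherwise $a$ is adjacent to $r$, and we have $b\to r\to a$.
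- The owner is $a$. Then $p\to a$ has been reversed, so $a$ is adjacent to $r$, and the arc is $a\to r$. By property 3, we have $a\to r\to b$.

In both cases a directed path leads from the owner of $q_i$ to the other agent of the pair.

Suppose that $\tau_i<\tau_{i-1}$ for some $i\ge2$. Until step $\tau_i$, both $q_{i-1}$ and $q_i$ are children of their owners. By property 3, the arc $q_{i-1}\to q_i$ has therefore not been reversed. The path just found extends through $q_{i-1}$ to $q_i$, so the arc reversed at step $\tau_i$ is not reversible. This contradiction shows that $\tau_1<\tau_2<\cdots<\tau_M$.

By the two cases, the arc between $b$ and $r$ has opposite directions at steps $\tau_{i-1}$ and $\tau_i$. It is thus reversed at least $M-1\ge N$ times, contrary to property 1. ∎

We use the gadget to encode disjunctions of equalities, a familiar source of hardness [1]. An *equality system* $\Phi$ consists of $m\ge1$ constraints of the form
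$$(\lambda_1=\lambda_2)\ \vee\ (\lambda_3=\lambda_4),$$
where each $\lambda_i$ is a Boolean variable or one of the constants $T,F$. Let $\Lambda$ consist of $T$, $F$ and the variables that occur. We call its members *labels*.

### CONSTRUCTING $D(\Phi,N)$ AND $\alpha$

1. Take one gadget for each constraint, and label its agents $a,b,c,d$ with $\lambda_1,\lambda_2,\lambda_3,\lambda_4$ respectively.
2. Add nodes $\sigma,t,f,\omega$, and a *link* $z_\lambda$ for each $\lambda\in\Lambda$. Label $t$ with $T$ and $f$ with $F$. Only $t$, $f$ and the agents are labeled.
3. Keeping each queue in its own order, let $\alpha$ be
$$\sigma,\ \text{queue nodes},\ \text{roots},\ \text{links},\ t,\ f,\ \omega,\ \text{agents}.$$
Let $S$ be the set of predecessors of $t$.
4. Give the new nodes the following parents.

| Node | Parents |
|---|---|
| $\sigma$ | all queue nodes and roots |
| $z_\lambda$ | its predecessors in $\alpha$, and the agents labeled $\lambda$ |
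| $t$ | $S$, and the agents labeled $T$ |
| $f$ | $S$, and the agents labeled $F$ |
| $\omega$ | all other nodes |

The resulting graph $D$ is acyclic, and each gadget is ancestral in it. It has $n=8mN+4m+|\Lambda|+4\le22mN$ nodes. In every family except that of $\omega$, all labeled nodes carry the same label.

**Claim 5** : *$D_\alpha$ is the complete DAG on the ordering $\alpha$ with the single arc $t\to f$ removed. Moreover, $\rho\le10mn$.*

**Proof:** Two nodes are adjacent in $D_\alpha$ if they are adjacent in $D$, or if they have a common child that precedes the later of them. The common child $\sigma$ covers all pairs of queue nodes and roots. The common child $\omega$ covers all pairs that contain an agent and do not contain $\omega$. Every remaining pair except $t,f$ is adjacent in $D$.

Consider a route from $t$ to $f$ that is active given $S$. It avoids $\omega$, which could only be a collider outside $S$. Its nodes outside $S$ are therefore labeled. Two successive such nodes are adjacent or have a common child in $S$, so they carry the same label. Since $t$ and $f$ have different labels, there is no such route, and $t\to f$ is not in $D_\alpha$.

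Every arc of $D$ that disagrees with $\alpha$ leaves an agent or enters $\sigma$. Claim 3 thus gives $\rho\le2(4m+1)n\le10mn$. ∎

It follows that a schedule for $(D,\alpha)$ is exact if and only if it does not create $t\to f$.

**Claim 6** : *If $\Phi$ is satisfiable, then $\rho^*\le14mn$.*

**Proof:** Color each labeled node with the value of its label under a satisfying assignment. Call a family *mixed* if it contains both colors. Initially only the family of $\omega$ is mixed. Two kinds of reversal not involving $\omega$ preserve this:

(a) a reversal inside an ancestral set that does not contain both colors;

(b) the reversal of an arc $x\to y$ with $x$ colored, since both families contain $x$ and hence no node of the other color.

We first sort the gadgets one at a time, using (F3). In each gadget, $a,b$ or $c,d$ have the same color. By symmetry, suppose that $c,d$ do.

Apply Method C with $K=\{a,b\}$ to the ancestral set formed by $a$, $b$, their queue and the roots. The two advances take place in the disjoint ancestral sets $P_{ac}\cup P_{ad}\cup\{a\}$ and $P_{bc}\cup P_{bd}\cup\{b\}$, so they are of kind (a). The retreat is of kind (b).

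The gadget without $c,d$ is now consistent with $\alpha$. Apply Method C to the whole gadget with $K=\{c,d\}$. Since $a$ and $b$ follow all roots and queue nodes in $\alpha$, the set formed by the roots, the first queue, $c$ and $d$ is ancestral. It contains only one color, and both advances take place in it. They are therefore of kind (a), and the retreat is again of kind (b).

After at most $8mn$ reversals, the DAG is consistent with the list
$$\text{queue nodes},\ \text{roots},\ \sigma,\ \text{agents},\ \text{links},\ t,\ f,\ \omega,$$
each group being in the order $\alpha$. Percolate $\sigma$ to the far left; these reversals are of kind (a). Then percolate the agents, rightmost first, just past $f$; these are of kind (b). The family of $f$ is still not mixed, so it does not contain $t$.

Finally, percolate $\omega$ leftward past the agents. This sorts the list and leaves the family of $f$ unchanged. The schedule is exact, and its length is at most $8mn+(4m+2)n\le14mn$. ∎

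**Claim 7** : *If $\rho^*<N^2/5$, then $\Phi$ is satisfiable.*

**Proof:** Let $D=G_0,\dots,G_L=D_\alpha$ be the DAG's of an exact schedule with $L<N^2/5$. Let $\approx_i$ be the least equivalence relation on labeled nodes that relates nodes with the same label, and also nodes that have a common child in $S$ in one of $G_0,\dots,G_i$.

We show that distinct $\approx_i$-related nodes are d-connected given $S$ in $G_i$. In $G_0$, nodes with the same label are adjacent or have a link as a common child, so they are d-connected. By (F2), d-connections persist. It remains to consider the merging of two equivalence classes, one merge at a time, through $y\to z\leftarrow y'$ in $G_i$ with $z\in S$. Let $x$ be in the class of $y$ and $x'$ in that of $y'$. There are active routes from $x$ to $y$ and from $y'$ to $x'$, possibly of length zero. Then the route $x\cdots y\to z\leftarrow y'\cdots x'$ is active too, as required.

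In $D_\alpha$, the parents of $f$ are exactly $S$, and $t$ is not a descendant of $f$. So $t$ and $f$ are d-separated given $S$, and $t\not\approx_L f$. Declare a label true if its nodes are $\approx_L$-related to $t$, and false otherwise. The constants receive their proper values.

Now restrict the schedule to any gadget. By Claims 4 and 1, either $a,b$ or $c,d$ have a common child in $S$ in some $G_i$. The labels of that pair receive the same value, so the gadget's constraint is satisfied. ∎

These claims yield both lower bounds.

**Theorem 2** : *For every $N\ge1$ there are a DAG on $n=8N+10$ nodes and a target ordering such that some schedule of length at most $10n$ ends with at most one superfluous arc, while every exact schedule has length at least $N^2/5=(n-10)^2/320$.*

**Proof:** Let $\Phi$ be the single unsatisfiable constraint $(T=F)\vee(T=F)$, and apply Claims 5 and 7. ∎

With a smaller constant in the lower bound, the input DAG can be made sparse. Erdős, Graham and Szemerédi [4] show that there is a constant $0<\delta<1$ and, for all large $N$, a DAG consistent with $1,\dots,N$ and having $O(N\log N)$ arcs, in which deleting any $\delta N$ or fewer nodes leaves a directed path on at least $\delta N$ nodes. In each queue, keep only the arcs $q_{2i-1}\to q_{2i}$, together with $q_{2i}\to q_{2j-1}$ for each arc $i\to j$ of that DAG. If $L<\delta N^2/3$, the proof of Claim 4 finds $R$ with $X<\delta N$ and $Y=0$. Restricting each queue to a surviving path of at least $\delta N$ pairs forces at least $2\delta N-1>X$ reversals between $b$ and $r$, the same contradiction. No other argument needs the deleted arcs. So $\rho=O(n)$ and $\rho^*=\Omega(n^2)$ also occur in networks with $O(n\log n)$ arcs.

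**Theorem 3** : *For every fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish instances with $\rho^*\le n^{1+\varepsilon}$ from instances with $\rho^*\ge n^{2-\varepsilon}$. This holds even when $D_\alpha$ lacks only one arc of the complete DAG and $\rho\le n^{1+\varepsilon}$.*

**Proof:** 3SAT remains *NP*-complete when each clause has only positive or only negative literals [5, 7]. Such a clause says that one of $x_1,x_2,x_3$ equals a given constant $e\in\{T,F\}$. Using a new variable $y$, replace it by
$$(y=x_1)\vee(y=x_2)\qquad\text{and}\qquad(y=e)\vee(x_3=e).$$
Some value of $y$ satisfies both constraints exactly when the clause holds. So satisfiability of equality systems is *NP*-hard.

Fix an integer $k>2/\varepsilon$, and construct $D(\Phi,N)$ with $N=m^k$. This takes polynomial time, and $m\le n^{1/k}$. By Claim 5, $\rho\le10n^{1+1/k}$. If $\Phi$ is satisfiable, then $\rho^*\le14n^{1+1/k}$ by Claim 6. If it is not, then Claim 7 and $n\le22mN$ give
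$$\rho^*\ \ge\ N^2/5\ \ge\ n^{2-2/k}/2420.$$
The stated bounds follow once $m$ exceeds a constant, which we ensure by repeating constraints. ∎

Theorem 3 has three corollaries. The first says that neither guarantee of Method A, $L_A\le n\rho^*/2$ or $L_A\le\rho^*(\rho^*+1)/2$, can be improved in the exponent.

**Corollary 1** : *Let $0<\varepsilon<1$. Unless $P=NP$, no polynomial-time method always returns an exact schedule of length $O(n^{1-\varepsilon}\rho^*)$, and none always returns one of length $O((\rho^*)^{2-\varepsilon})$.*

**Proof:** If $\rho^*\le n^{1+\varepsilon/4}$, both bounds are $O(n^{2-\varepsilon/2})$. For large $n$ this is below $n^{2-\varepsilon/4}$, so the method would decide the problem of Theorem 3 with parameter $\varepsilon/4$. ∎

The second says that relaxing minimality does not remove the difficulty.

**Corollary 2** : *For every fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish instances with $\rho^*\le n^{1+\varepsilon}$ from instances in which every schedule has at least $n^{2-\varepsilon}$ reversals or at least $n^{2-\varepsilon}$ superfluous arcs.*

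**Proof:** In $D(\Phi,N)$ and in $\alpha$, replace $t$ by $t_1,\dots,t_N$ and $f$ by $f_1,\dots,f_N$. Each copy has the label, parents and child of its original. Add the arcs $t_i\to t_j$ and $f_i\to f_j$ for $i<j$. Now $n\le24mN$.

The separation argument of Claim 5 applies to every conditioning set that contains $S$ but not $\omega$. So the minimal *I*-map lacks exactly the $N^2$ arcs $t_i\to f_j$, and the proof of Claim 6 is unchanged. Suppose that $\Phi$ is unsatisfiable and that a schedule is shorter than $N^2/5$. For any $i,j$, restrict it to the copy of $D(\Phi,N)$ that uses $t_i$ and $f_j$. By Claim 7 the restriction is not exact, so it creates $t_i\to f_j$. By Claim 1, the full schedule creates all $N^2$ of these arcs. Choose $N$ as in Theorem 3. ∎

The third concerns the transformation of [3].

**Corollary 3** : *Given a DAG $G$ and an I-map $H$ of it, consider the sequences of arc additions and covered reversals that lead through DAG's from $G$ to $H$. The least number of reversals in such a sequence is NP-hard to approximate within $n^{1-\varepsilon}$, for every fixed $0<\varepsilon<1$. Finding a shortest sequence is NP-hard.*

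**Proof:** Take $G=D$ and $H=D_\alpha$. An exact schedule expands into such a sequence with the same number of reversals. Conversely, Claim 1 with $H_0=D$ turns such a sequence into a schedule with no more reversals. That schedule ends in a subgraph of $D_\alpha$, and hence in $D_\alpha$ itself. The least number of reversals is therefore $\rho^*$, and Theorem 3 applies. All the sequences have the same number of additions, which gives the last assertion. ∎

## 6 SUMMARY

We compared two goals in reordering a BN, few arcs and few reversals, and found the following:

- Insisting on the minimal *I*-map at most squares the number of reversals. Avoiding a single superfluous arc can raise that number from $O(n)$ to $\Omega(n^2)$.
- The corrected Method A is within a factor of $n/2$ of the shortest schedule. Unless $P=NP$, no polynomial-time method is always within $n^{1-\varepsilon}$ of the shortest exact one.

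The minimal *I*-maps in our lower bounds are dense. For a bound of order $n^2$ this is unavoidable, since Method A performs at most one reversal per arc of $D_\alpha$. We have not determined the best constant in the quadratic bound, or the complexity of computing $\rho^*$ when $D_\alpha$ has bounded in-degree.
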